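# Derivative-free solution of Lipschitz equations under a Minty condition with an unknown pairing: optimal evaluation count and search radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz systems of $m$ equations in $n\ge m$ unknowns that satisfy $\langle F(x),B(x-x^*)\rangle\ge0$ for all $x$. Here $B$ is an unknown $m\times n$ matrix with condition number at most $\chi$, which need not be square, symmetric or definite. We give a randomized derivative-free method that reaches relative residual $\varepsilon$ with $O(m^3\log(2m\chi)+m^2\log(n/\varepsilon))$ evaluations and polynomially many arithmetic operations. For $m^4\le\chi\le m^{O(1)}$, $n\le m^{O(m)}$ and $\varepsilon$ below a fixed negative power of $m$, we prove that this count is optimal up to a constant factor among all randomized methods. In this range the method may evaluate $F$ at $m^{O(m)}$ times the given bound on the distance to the solution. We prove that every method using polynomially many evaluations in $m$ must go out to $m^{\Omega(m)}$ times that bound. The upper bound covers all Lipschitz mappings that have a zero and are monotone for an unknown pairing, including a nonsmooth reformulation of the LASSO problem. The lower bounds concern the full class, not its monotone subclass.

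**Keywords:** Nonsmooth equations, under-determined systems, derivative-free method, Minty condition, oracle complexity, the LASSO problem.

## 1 Introduction

We consider the system

$$F(x^*)=0,\qquad x^*\in\mathbb R^n, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is Lipschitz continuous, $m\le n$, and only values of $F$ are available. For monotone square systems there is a large family of derivative-free projection methods [1, 2, 3, 4]. Their projection step rests on the Minty inequality $\langle F(x),x-x^*\rangle\ge0$, which turns each value of $F$ into a half-space containing a solution.

Two features of the paper of Sun and Tian [1] lead beyond this setting. First, they pose the problem for $m\ll n$. The inner product in the definition of monotonicity is then undefined, and residuals must be paired with displacements through some matrix. Second, the LASSO equation of [5], on which they test their method, is not always monotone for their choice of parameter. It is, however, monotone for a pairing that depends on the data (Section 5). In both cases the natural hypothesis is

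$$\langle F(x)-F(y),B(x-y)\rangle\ge0,\qquad\forall x,y\in\mathbb R^n, \tag{2}$$

for some $B\in\mathbb R^{m\times n}$ of rank $m$. We need only its consequence at one solution,

$$\langle F(x),B(x-x^*)\rangle\ge0,\qquad\forall x\in\mathbb R^n. \tag{3}$$

If $B$ is known, the usual methods apply to $B^\top F$. But a black box does not supply $B$, and merely exchanging two equations can destroy ordinary monotonicity. Condition (3) with $B$ unspecified survives every invertible linear change of the unknowns and of the equations.

For $B=I$, cutting-plane methods solve monotone problems with a cost logarithmic in the accuracy; see [6]. Anagnostides, Farina, Sandholm and Zhang [7] extended this to the Minty condition by cutting at an extragradient point. Another line of work runs a cutting-plane method in a space of mappings and evaluates at a fixed point of the current mapping; see [8, 9] and the related work [10]. This handles contractions in an unknown Euclidean norm, an observation that we recall from the first version of [11]. Such problems have a positive definite pairing, and these methods work inside a prescribed compact set. We know of no polynomial bound for a general pairing.

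This raises the following question: *what does it cost to solve (1) if the pairing in (3) is completely unknown?*

Scale the problem so that the Lipschitz constant is at most one and $\|x^*\|\le1$. Let $\chi$ bound the condition number of $B$. Our answer has three parts.

1. A randomized method finds $x$ with $\|F(x)\|\le\varepsilon$ using $O(m^3\log(2m\chi)+m^2\log(n/\varepsilon))$ evaluations and polynomially many arithmetic operations. It evaluates $F$ only within radius $\sqrt n\,(2m\chi)^{O(m)}$ (Theorem 3.1).
2. For $m\ge2$, $\chi\ge2m$ and $\varepsilon\le cm^{-4}$, a randomized method that stays within radius $D\ge1$ needs at least $\frac15\exp(mD^{-2/m}/100)$ evaluations (Theorem 4.1). Thus even radius $2^m$ forces exponential cost, although the solution is known to lie in the unit ball.
3. For large $m$, $\chi\ge m^4$ and $\varepsilon\le m^{-C}$, every randomized method needs $\Omega(m^3\log m+m^2\log(1/\varepsilon))$ evaluations, wherever it evaluates (Theorem 4.2).

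Here and below, $c$ and $C$ denote positive absolute constants. For positive definite pairings, neither the cubic term nor the exponential radius occurs (Remark 3.1).

The method searches for the affine mapping $x\mapsto B(x-x^*)$. It combines the search over mappings of [8, 9] with the trial step of [7]. The new difficulty is that nonsingular matrices do not form a convex set, so a candidate mapping may have no zero. We overcome this by applying a Remez inequality to the determinant. The resulting estimate loses a factor $m^{O(m)}$, and the two lower bounds show that this loss belongs to the problem itself.

Section 2 describes the method and Section 3 analyzes it. Section 4 proves the lower bounds. Section 5 treats the LASSO equation, and Section 6 concludes.

## 2 New method

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $a_+=\max\{a,0\}$.

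**Assumption 2.1** The mapping $F:\mathbb R^n\to\mathbb R^m$ is $1$-Lipschitz. Condition (3) holds for some $x^*$ with $\|x^*\|\le1$ and some $B\in\mathbb R^{m\times n}$ whose $m$ singular values lie in $[1/\chi,1]$.

We denote this class by $\mathcal F(m,n,\chi)$. Letting $x\to x^*$ in (3) along every direction gives $B^\top F(x^*)=0$, so $F(x^*)=0$. An $L$-Lipschitz mapping with $\|x^*-x_0\|\le R$ is brought to this normalization by passing to $F(x_0+Rx)/(LR)$.

A *method* is given $m,n,\chi$ and $\varepsilon\in(0,1)$. It obtains exact values of $F$ at adaptively chosen points and may use randomness. It *solves* the class if, for every member, it returns a point with $\|F(x)\|\le\varepsilon$ with probability at least $2/3$. Its *radius* is the supremum of the norms of the points at which it may evaluate $F$. Running time is measured in real arithmetic.

**Example 2.1** Condition (2) holds in the following cases.

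(i) $F(x)=M_1G(M_2x)$, where $G:\mathbb R^m\to\mathbb R^m$ is monotone, $M_1$ is invertible and $M_2$ has rank $m$. Take $B=M_1^{-\top}M_2$.

(ii) $F=I-T$, where $T$ is nonexpansive in a norm $\sqrt{x^\top Bx}$ with $B$ symmetric positive definite.

(iii) $F$ is the gradient field of a game that is monotone after positive weighting of the players, as in [12]. Here $B$ is diagonal.

We use two known results.

**Lemma 2.1** (Bertsimas and Vempala [13]) Suppose that the uniform distribution on a convex body $P$ has mean zero and identity covariance. Then every half-space containing a point $w$ contains at least the fraction $1/e-\|w\|$ of the volume of $P$.

**Lemma 2.2** (Brudnyi and Ganzburg [14]) Let $V\subset\mathbb R^k$ be a convex body, and let $V'\subset V$ be measurable with $\operatorname{vol}V'=\lambda\operatorname{vol}V>0$. Every real polynomial $f$ of degree at most $m$ satisfies

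$$\sup_V|f|\le(4k/\lambda)^m\sup_{V'}|f|.$$

We first state the method for $m=n$. Lemma 3.4 will reduce the general case to this one. Identify a pair $w=(A,b)\in\mathbb R^{m\times m}\times\mathbb R^m$ with the affine mapping $w(x)=Ax-b$ and with a point of $\mathbb R^\nu$, where $\nu=m(m+1)$.

**Algorithm 2.1: Derivative-free pairing search method, denoted by the DFPSM**

**Step 0.** Set $K=(8m)^{5m}\chi^m$, $\alpha=\varepsilon/(2K)$, $P_0=[-2,2]^\nu$ and $k=0$.

**Step 1.** Let $w_k=(A_k,b_k)$ be the average of $100\nu$ independent uniform points of $P_k$.

**Step 2.** If $A_k$ is singular or $\|A_k^{-1}\|_F>K$, put $P_{k+1}=P_k$, increase $k$ by one and return to Step 1.

**Step 3.** Compute $x_k=A_k^{-1}b_k$. If $\|F(x_k)\|\le\varepsilon$, return $x_k$.

**Step 4.** Compute

$$z_k=x_k-\alpha A_k^{-1}\frac{F(x_k)}{\|F(x_k)\|},\qquad u_k=\frac{F(z_k)}{\|F(z_k)\|},$$

and put

$$P_{k+1}=\{w\in P_k:\langle u_k,w(z_k)\rangle\ge-\alpha/2\}. \tag{4}$$

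Increase $k$ by one and return to Step 1.

**Remark 2.1** As in the projection methods, the value at the trial point $z_k$ defines a separating hyperplane. Here the hyperplane lies in the space of affine mappings. The inequality in (4) is linear in $w$, so every $P_k$ is a polytope.

**Remark 2.2** The stopping rule controls the residual. Without an error bound, the returned point need not be close to $x^*$.

## 3 Convergence analysis

In the next three lemmas, $F\in\mathcal F(m,m,\chi)$. Put

$$w^*=(B,Bx^*)\in[-1,1]^\nu,\qquad r=\frac{\varepsilon}{12mK^2}.$$

The first lemma shows that each cut removes the current candidate and keeps a fixed neighborhood of $w^*$.

**Lemma 3.1** Step 4 is well defined, and whenever it is executed, $w_k$ violates the inequality in (4). All evaluation points have norm at most $3mK$. Every $P_k$ contains the ball of radius $r$ about $w^*$.

**Proof** In Step 4 we have

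$$\|F(z_k)-F(x_k)\|\le\|z_k-x_k\|\le\alpha K=\varepsilon/2<\|F(x_k)\|/2.$$

Hence $F(z_k)\neq0$, and its angle with $F(x_k)$ is less than $\pi/6$. Since $w_k(z_k)=-\alpha F(x_k)/\|F(x_k)\|$, it follows that $\langle u_k,w_k(z_k)\rangle<-\alpha/2$.

Next, $\|x_k\|\le2\sqrt mK$, and so $1+\|z_k\|\le3mK$. If $\|w-w^*\|\le r$, then $w\in P_0$, and (3) gives

$$\langle u_k,w(z_k)\rangle\ge\langle u_k,B(z_k-x^*)\rangle-r(1+\|z_k\|)\ge-3mKr=-\alpha/2.$$

Thus $w$ survives every cut. ∎

The next lemma holds however thin $P_k$ has become.

**Lemma 3.2** Given the preceding iterations, the DFPSM passes from Step 2 to Step 3 with probability at least $0.9$.

**Proof** The sample in Step 1 is a uniform point of the convex body $V=P_k^{100\nu}$, whose dimension is $100\nu^2$. The function $f=\det A_k$ is a polynomial of degree $m$ on $V$. By Lemma 3.1, $(w^*,\dots,w^*)\in V$, so

$$\sup_V|f|\ge|\det B|\ge\chi^{-m}.$$

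By Lemma 2.2, the set where $|f|<(4000\nu^2\chi)^{-m}$ has relative volume at most $0.1$. Outside this set, the bounds $\|A_k\|\le2m$ and $\nu\le2m^2$ give

$$\|A_k^{-1}\|_F\le\frac{\sqrt m\,\|A_k\|^{m-1}}{|\det A_k|}\le(32000\,m^5\chi)^m\le K.\qquad∎$$

**Lemma 3.3** With probability at least $0.99$, the DFPSM stops within

$$k^*=\lceil5\nu\ln(2\sqrt\nu/r)\rceil+25=O\big(m^3\log(2m\chi)+m^2\log(1/\varepsilon)\big)$$

iterations.

**Proof** Let $V_k=\operatorname{vol}P_k$ if iteration $k$ is reached, and $V_k=0$ otherwise. Condition on the past, and choose affine coordinates in which $P_k$ has mean zero and identity covariance. Let $t$ be the norm of $w_k$ in these coordinates. Then $\mathbb Et^2=1/100$.

If the test in Step 2 is passed, Lemmas 2.1 and 3.1 give $V_{k+1}\le(1-1/e+t)V_k$. Otherwise $V_{k+1}=V_k$. By Lemma 3.2, the conditional expectation of $V_{k+1}$ is at most

$$(1-0.9/e+0.1)V_k\le e^{-1/5}V_k.$$

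Therefore $\mathbb EV_k\le e^{-k/5}4^\nu$. By Lemma 3.1, a nonzero $V_k$ is at least $(2r/\sqrt\nu)^\nu$. Markov's inequality now gives $\Pr(V_{k^*}\ne0)\le e^{-5}<0.01$. ∎

An under-determined system is reduced to a square one by restriction to a random subspace.

**Lemma 3.4** Let $F\in\mathcal F(m,n,\chi)$, and let $E\in\mathbb R^{n\times m}$ have independent standard Gaussian entries. With probability at least $0.97$, we have $\|E\|_F\le10\sqrt{mn}$ and the mapping

$$\widetilde F(z)=\frac{F(100m^{3/2}Ez)}{1000m^2\sqrt n}$$

belongs to $\mathcal F(m,m,1000m^{5/2}\chi)$.

**Proof** Write $B=B_0Q$, where $Q$ has orthonormal rows and $B_0$ is square. Then $G=QE$ is a standard Gaussian $m\times m$ matrix. By Markov's inequality, each of the bounds $\|E\|_F\le10\sqrt{mn}$ and $\|G\|_F\le10m$ fails with probability at most $0.01$.

The distance from a row of $G$ to the span of the other rows is distributed as the absolute value of a standard Gaussian variable. With probability at least $0.99$, all these distances exceed $1/(100m)$. Their reciprocals are the norms of the columns of $G^{-1}$, so in that case $\|G^{-1}\|\le100m^{3/2}$.

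On these three events, $\widetilde F$ is $1$-Lipschitz and $BE=B_0G$ has condition number at most $1000m^{5/2}\chi$. The point $z^*=G^{-1}Qx^*/(100m^{3/2})$ has norm at most one, and

$$B(100m^{3/2}Ez-x^*)=100m^{3/2}BE(z-z^*).$$

Hence (3) holds for $\widetilde F$ at $z^*$, with the pairing $BE/\|BE\|$. ∎

**Theorem 3.1** For all $n\ge m\ge1$, $\chi\ge1$ and $\varepsilon\in(0,1)$, there is a randomized method that solves $\mathcal F(m,n,\chi)$ with

$$O\big(m^3\log(2m\chi)+m^2\log(n/\varepsilon)\big)$$

evaluations and radius $\sqrt n\,(2m\chi)^{O(m)}$. Its number of arithmetic operations is polynomial in $n$, $\log\chi$ and $\log(1/\varepsilon)$.

**Proof** Draw $E$, and give up if $\|E\|_F>10\sqrt{mn}$. Otherwise run the DFPSM on $\widetilde F$, with condition bound $1000m^{5/2}\chi$ and tolerance $\varepsilon/(1000m^2\sqrt n)$, for the number of iterations in Lemma 3.3. Lemmas 3.1, 3.3 and 3.4 give the stated count and radius, with success probability at least $0.96$.

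It remains to implement Step 1. The polytope $P_k\subset[-2,2]^\nu$ has at most $2\nu+k$ facets and contains a ball of radius $r$. The ellipsoid method finds an interior point and rounds $P_k$ in time polynomial in $\nu$, $k$ and $\log(1/r)$ [15]. A random walk then produces a point within total variation distance $\eta$ of uniform, in time also polynomial in $1/\eta$ [16]. Choose $\eta$ so that these errors sum to at most $0.01$, and give up if the resulting time bound is exceeded. The success probability is at least $0.95$. ∎

**Remark 3.1** Suppose that $m=n$ and that $\langle Bv,v\rangle\ge\|v\|^2/\chi$ is known to hold for all $v$. We may intersect $P_0$ with the convex set of pairs satisfying $\langle Av,v\rangle\ge\|v\|^2/(2\chi)$ for all $v$. Step 2 is then always passed with $K=2\sqrt m\chi$. The same proof gives $O(m^2\log(2m\chi/\varepsilon))$ evaluations and radius $O(m^{3/2}\chi)$. The next section shows that neither improvement is possible for a general pairing.

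## 4 Lower bounds

It is enough to treat $n=m$, since we can add unknowns on which $F$ does not depend.

### 4.1 The search radius

Let $q\ge2$ and $\sigma\in\{-1,1\}^q$. For $g\in\mathbb R^q$, put $g_0=1$ and

$$y_j(g)=\sigma_jg_j-g_{j-1},\qquad j=1,\dots,q.$$

Then $y(g)=B_\sigma(g-g^*)$, where $g_j^*=\sigma_1\cdots\sigma_j$. The bidiagonal matrix $B_\sigma$ has norm at most $2$. Its inverse has entries in $\{0,\pm1\}$, so its condition number is at most $2q$.

For random $\sigma$, the component $y_j$ has mean $-g_{j-1}$ and standard deviation $|g_j|$. Unless $|g_j|$ grows rapidly with $j$, one can therefore name a direction that very probably has positive inner product with $y$, without knowing $\sigma$. The next lemma makes such a direction Lipschitz in $g$.

**Lemma 4.1** There are a field of unit vectors $\Gamma_0$, independent of $\sigma$, and mappings $\Gamma_\sigma:\mathbb R^q\to\mathbb R^q$ with the following properties.

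(i) $\Gamma_\sigma$ is $C_0q^3$-Lipschitz, for an absolute constant $C_0$.

(ii) For all $g$, we have $\langle\Gamma_\sigma(g),y(g)\rangle\ge0$ and $\frac12\min\{1,\|y(g)\|\}\le\|\Gamma_\sigma(g)\|\le1$.

(iii) If $D\ge1$, $g$ is fixed with $|g_q|\le D$, and $\sigma$ is uniform, then

$$\Pr\big(\Gamma_\sigma(g)\ne\Gamma_0(g)\big)\le2\exp(-qD^{-2/q}/64).$$

**Proof** Put $M_j=\max_{0\le i\le j}|g_i|\ge1$ and $h_j=(|g_{j-1}|-|g_j|)_+$. Define

$$U_j=-\operatorname{sgn}(g_{j-1})\frac{|g_{j-1}|+q^2h_j}{M_j^2},\qquad
S=\sum_{j=1}^q\frac{g_{j-1}^2+q^2h_j^2}{M_j^2},\qquad
a_j=\frac{g_{j-1}g_j}{M_j^2}.$$

Since $|U_1|\ge M_1^{-2}>0$, the field $\Gamma_0=U/\|U\|$ is well defined. Let $\Pi$ be the projection onto the unit ball, and set

$$\psi=\min\Big\{1,\Big(S-\sum_j\sigma_ja_j\Big)_+\Big\},\qquad
\Gamma_\sigma=\psi\,\Gamma_0+(1-\psi)\,\Pi(y).$$

(i) The function $\operatorname{sgn}(g_{j-1})h_j$ is a soft thresholding and is $1$-Lipschitz in each variable. Hence the local Lipschitz constant of $U_j$ is at most

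$$\frac{1+2q^2}{M_j^2}+\frac{2(1+q^2)}{M_j^2}\le\frac{7q^2}{M_1^2}\le7q^2\|U\|.$$

It follows that $\Gamma_0$ is $7q^{5/2}$-Lipschitz. The ratios $g_{j-1}/M_j$, $g_j/M_j$ and $h_j/M_j$ are bounded by one in absolute value and are $3$-Lipschitz. Thus $\psi$ is $O(q^3)$-Lipschitz, and (i) follows.

(ii) Expanding $U_jy_j$ and using $h_j(|g_{j-1}|-|g_j|)=h_j^2$ gives

$$\langle U,y\rangle\ge S-\sum_j\sigma_ja_j.$$

So $\langle\Gamma_0,y\rangle>0$ wherever $\psi>0$, and hence $\langle\Gamma_\sigma,y\rangle\ge0$. The two summands of $\Gamma_\sigma$ have nonnegative inner product for the same reason. Therefore

$$1\ge\|\Gamma_\sigma\|\ge\max\{\psi,(1-\psi)\|\Pi(y)\|\}\ge\tfrac12\|\Pi(y)\|.$$

(iii) We first bound $S$ from below. If $|g_j|\ge M_j/2$ for all $j$, the arithmetic-geometric mean inequality gives

$$S\ge\frac14\sum_{j=1}^q\Big(\frac{M_{j-1}}{M_j}\Big)^2\ge\frac q4M_q^{-2/q}\ge\frac q4(2D)^{-2/q}.$$

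Otherwise there are $i<j$ with $|g_i|=M_j>2|g_j|$. Then $M_l=M_j$ for $i<l\le j$, and so $\sum_{l=i+1}^jh_l/M_l\ge1/2$. The Cauchy-Schwarz inequality gives $S\ge q/4$. In both cases $S\ge qD^{-2/q}/8$.

Also $\sum_ja_j^2\le S$. If $S\ge2$, Hoeffding's inequality yields

$$\Pr(\psi<1)\le\Pr\Big(\sum_j\sigma_ja_j\ge S/2\Big)\le e^{-S/8}.$$

If $S<2$, then $2e^{-S/8}>1$. Thus $\Pr(\psi<1)\le2e^{-S/8}$ in all cases. ∎

**Theorem 4.1** There is an absolute constant $c>0$ with the following property. Let $n\ge m\ge2$, $\chi\ge2m$, $\varepsilon\le cm^{-4}$ and $D\ge1$. If a randomized method of radius at most $D$ solves $\mathcal F(m,n,\chi)$ with at most $N$ evaluations, then

$$N\ge\frac15\exp\Big(\frac{m}{100}D^{-2/m}\Big).$$

Equivalently, $D\ge\big(m/(100\ln(5N))\big)^{m/2}$.

**Proof** Take $q=m$, let $\sigma$ be uniform, and put

$$F_\sigma(x)=\frac{\Gamma_\sigma(\sqrt m\,x)}{C_0m^{7/2}}.$$

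By Lemma 4.1, $F_\sigma\in\mathcal F(m,m,2m)$, with $x^*=g^*/\sqrt m$. Define $F_0$ in the same way from $\Gamma_0$.

Fix the random choices of the method and run it on $F_0$. Its evaluation points and its output do not depend on $\sigma$. By Lemma 4.1(iii) and $m^{1/m}<3/2$, the probability that $F_\sigma$ differs from $F_0$ at one of the evaluation points is at most $2N\exp(-mD^{-2/m}/100)$. Outside this event, the run on $F_\sigma$ has the same output.

If $c$ is small enough, Lemma 4.1(ii) shows that $\|F_\sigma(x)\|\le\varepsilon$ implies $\|y(g)\|<1/\sqrt m$ at $g=\sqrt m\,x$. Then $|g_j-g_j^*|\le\|y(g)\|_1<1$ for every $j$, so the signs of $x$ determine $\sigma$. A fixed output is therefore correct with probability at most $2^{-m}$. Averaging over the random choices gives

$$\tfrac23\le2N\exp(-mD^{-2/m}/100)+\tfrac14,$$

which proves the claim. ∎

**Remark 4.1** Each $F_\sigma$ has a unique zero and satisfies a local error bound of the kind assumed in [1]. The theorem also shows that the class admits no efficient method if $F$ can be evaluated only on a constraint set of radius $2^{O(m)}$.

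### 4.2 The number of evaluations

We use Lemma 4.1 as a gate. A second problem becomes visible only where $|g_q|$ is very large, so it must be solved to very high relative accuracy. Each digit of that accuracy will cost $\Omega(m^2)$ evaluations.

The second problem is defined by labels on a lattice. Ordinary interpolation could reveal many labels in one evaluation. We avoid this by giving the lattice points random priorities, in the spirit of the random partitions of [17, 18].

Fix integers $k,N\ge1$ and a mesh size $\gamma>0$, and put $\ell=200kN^2$. Let every $v\in\gamma\mathbb Z^k$ carry a label $a(v)$ from a finite set. Independently, give each $v$ a *clock* $\tau_v$, exponentially distributed with mean one. Define

$$\beta_v(x)=\min\{1,(\ell+1-\|x-v\|_\infty/\gamma)_+\},$$

$$\phi_a(x)=\sup_{v:\,a(v)=a}\min\Big\{\beta_v(x),\ 1-\sup_{v':\,\tau_{v'}<\tau_v}\beta_{v'}(x)\Big\}, \tag{5}$$

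where an empty supremum is zero.

The *core* of $x$ consists of the points $v$ with $\beta_v(x)=1$. Its *shell* consists of those with $0<\beta_v(x)<1$. Let $T(x)$ be the smallest clock in the core. A point of the core or the shell is *visible from $x$* if its clock is at most $T(x)$.

**Lemma 4.2** Fix the labels.

(i) Each $\phi_a$ is $1/\gamma$-Lipschitz with values in $[0,1]$, and $\max_a\phi_a(x)\ge1/2$.

(ii) The values $\phi_a(x)$ are determined by the positions, clocks and labels of the points visible from $x$. If $\phi_a(x)>0$, one of these points has label $a$.

(iii) Suppose that $x_1,\dots,x_N$ are chosen adaptively, each using only the data visible from its predecessors. With probability at least $0.99$, at most $N$ lattice points are visible from them in total.

**Proof** Suprema and minima preserve the Lipschitz constant $1/\gamma$. The point with the smallest clock among those with $\beta_v(x)\ge1/2$ contributes at least $1/2$ to (5). This proves (i).

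A point that is not visible contributes zero to (5). For a visible point, only visible points contribute to the inner supremum. This proves (ii).

For (iii), a core has at least $n_0=(2\ell)^k$ points. A shell has at most

$$(2\ell+2)^k-(2\ell)^k\le2kn_0/\ell$$

points. Put $T_i=\max_{j\le i}T(x_j)$ and $T_0=0$, and condition on the data visible from $x_1,\dots,x_{i-1}$.

The clocks already seen are at most $T_{i-1}$. Every other clock is only known to exceed some threshold in $[0,T_{i-1}]$. By lack of memory, the excesses over these thresholds are independent exponential variables with mean one.

If the core of $x_i$ contains a point already seen, then $T_i=T_{i-1}$. Otherwise $T_i-T_{i-1}$ is at most the smallest excess in that core, whose mean is at most $1/n_0$. Hence $\mathbb ET_i\le i/n_0$.

The clock of an unseen point in the shell of $x_i$ is conditionally independent of $T(x_i)$ and has density at most one. So the expected number of points first seen in a shell, over all $N$ steps, is at most

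$$\sum_{i=1}^N\frac{2kn_0}{\ell}\cdot\frac i{n_0}\le\frac{2kN^2}\ell=0.01.$$

Almost surely, exactly one point of each core is visible. This proves (iii). ∎

We now define the labels. Let $p\ge1$, $k=2p+1$, $D\ge2$ and $0<\delta\le1$. Let $\omega$ be uniform in $[0,1]^p$, and let $W$ be an independent standard Gaussian $p\times(p+1)$ matrix. For $v=(\lambda,t,s)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$, put

$$\xi(v)=t-\lambda\omega,\qquad\zeta(v)=s-W\binom\lambda t.$$

The labels are $0,\pm e_1,\dots,\pm e_{2p}\in\mathbb R^{2p}$. Lattice points with $|\lambda|<D/2$ receive the label $0$ and will never be consulted. Every other lattice point is labeled by the first of the following rules that applies.

- **(a)** If $|t_j|>2|\lambda|$ for some $j$, take the first such $j$ and the label $\operatorname{sgn}(t_j)e_j$.
- **(b)** If $|\zeta_i|>\delta$ for more than $p/2$ indices $i$, choose one of them uniformly and take the label $\operatorname{sgn}(\zeta_i)e_{p+i}$. These choices are independent for different points.
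- **(c)** Otherwise call $v$ a *valley point*. Take the first $j$ with $|\xi_j|>\delta$ and the label $\operatorname{sgn}(\xi_j)e_j$. If there is no such $j$, take the label $0$.

Every nonzero label satisfies

$$\langle a(v),(\xi(v),\zeta(v))\rangle>\delta. \tag{6}$$

**Lemma 4.3** Put $\theta=2\delta/D$. Suppose that $\theta\le(100p)^{-20p}$ and $N\le p^2\ln(1/\theta)/20$. A randomized player who is not given $\omega$ or $W$ adaptively requests the labels of at most $N$ lattice points with $|\lambda|\ge D/2$. Then the player receives the label $0$ with probability at most $0.02$.

**Proof** We may assume that no point is requested twice. To a point $v=(\lambda,t,s)$ associate the vector $z(v)=(1,t/\lambda)\in\mathbb R^{p+1}$. Let $\mathcal E$ be the event that the requests include $p$ valley points $v^1,\dots,v^p$ for which the matrix $Z=[z(v^1),\dots,z(v^p)]$ has smallest singular value at least $\sqrt\theta$.

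*Step 1: outside an event of probability $0.01$, receiving the label $0$ implies $\mathcal E$.* Let $v^j=(\lambda^j,t^j,s^j)$ be the first requested valley point with $|\xi_i|\le\delta$ for all $i<j$. If the label $0$ is received, then $v^1,\dots,v^p$ all exist.

Being a valley point does not depend on $\omega$, and no label received before $v^j$ depends on $\omega_j$. So the existence and position of $v^j$ are independent of $\omega_j$. By a union bound, outside an event of probability $0.01$, every existing $v^j$ satisfies

$$|t_j^j/\lambda^j-\omega_j|\ge\frac1{200p}.$$

Consider the square matrix $Y=[-\omega,I]Z$, with entries $Y_{ij}=\xi_i(v^j)/\lambda^j$. All entries have absolute value at most $3$, because rule (a) does not apply to valley points. Those above the diagonal have absolute value at most $\theta$. The lower triangular part of $Y$ has determinant of absolute value at least $(200p)^{-p}$ and norm at most $3p$. Its smallest singular value is therefore at least $(600p^2)^{-p}\ge\theta^{1/10}$. It follows that

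$$\sigma_{\min}(Z)\ge\frac{\theta^{1/10}-p\theta}{\sqrt{p+1}}\ge\sqrt\theta.$$

*Step 2: $\Pr(\mathcal E)\le0.01$.* Consider a reference experiment in which rule (a) is unchanged. At any other requested point, the answer is, with probability $1/2$, a uniform element of $\{\pm e_{p+1},\dots,\pm e_{2p}\}$. With probability $1/2$, it is the label that the formula in (c) would give. In this experiment the requests are independent of $W$. Valley points and $\mathcal E$ are still defined using $W$.

Fix $\omega$, $W$ and the player's random choices. An answer from rule (b) has true probability at most $2/p$ and reference probability $1/(4p)$. An answer from rule (c) has reference probability $1/2$. Hence every transcript is at most $8^N$ times as likely in the true experiment, and

$$\Pr(\mathcal E)\le8^N\Pr\nolimits_{\rm ref}(\mathcal E).$$

In the reference experiment, condition on the requests. There are at most $2^N$ choices of $p$ points with $\sigma_{\min}(Z)\ge\sqrt\theta$. Let $W_i$ denote the $i$-th row of $W$. If all $p$ points are valley points, then at least $p^2/2$ pairs $(i,j)$ satisfy

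$$|s_i^j/\lambda^j-\langle W_i,z(v^j)\rangle|\le\theta. \tag{7}$$

There are at most $2^{p^2}$ choices of this set of pairs.

Each $z(v^j)$ has distance at least $\sqrt\theta$ from the span of its predecessors. Given the preceding inner products, $\langle W_i,z(v^j)\rangle$ is therefore Gaussian with variance at least $\theta$. So (7) has conditional probability at most $\sqrt\theta$. The rows of $W$ are independent, and we conclude that

$$\Pr(\mathcal E)\le16^N2^{p^2}\theta^{p^2/4}\le(2\theta^{1/10})^{p^2}\le0.01.\qquad∎$$

**Theorem 4.2** There are absolute constants $m_0,c,C>0$ with the following property. Let $n\ge m\ge m_0$, $\chi\ge m^4$ and $\varepsilon\le m^{-C}$. Every randomized method that solves $\mathcal F(m,n,\chi)$ needs, in the worst case, at least

$$c\big(m^3\ln m+m^2\ln(1/\varepsilon)\big)$$

evaluations.

**Proof** Put

$$p=\lfloor m/100\rfloor,\quad q=m-2p,\quad\delta=\sqrt\varepsilon,\quad
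\mathcal L=m\ln m+\ln(1/\varepsilon),\quad N=\lfloor p^2\mathcal L/100\rfloor.$$

Suppose that a method uses at most $N-1$ evaluations. We count its output as one more evaluation point.

*The gate.* If $\varepsilon\ge m^{-m}$, let $D=q^{q/4}/2$, and take $y$, $\Gamma=\Gamma_\sigma$ and $\Gamma_0$ from Lemma 4.1, with $\sigma$ uniform. If $\varepsilon<m^{-m}$, a trivial gate is enough: let $D=2$, $y(g)=g-(5,\dots,5)$ and $\Gamma=\Gamma_0=\Pi(y)$.

In both cases $\|\Gamma_0(g)\|=1$ when $|g_q|\le2D$. For large $m$, the number $\theta=2\delta/D$ satisfies $\ln(1/\theta)\ge\mathcal L/5$. Hence the hypotheses of Lemma 4.3 hold.

*The mapping.* Use the labels above with

$$\gamma=\frac{\delta}{30p^2(\ell+1)},$$

and put $\Phi=\sum_a\phi_a\,a$. For $x=(g,t,s)\in\mathbb R^m$, define

$$F(x)=\big((1-\kappa)\,\Gamma(g),\ \kappa\,\Phi(g_q,t,s)\big),\qquad
\kappa=\min\{1,(|g_q|/D-1)_+\}.$$

All the sources of randomness are taken to be independent.

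*Membership in the class.* By Markov's inequality, $\|W\|_F\le20p$ with probability at least $0.99$. Assume this bound. Each component of $(\xi,\zeta)$ is then $30p^2$-Lipschitz for the maximum norm. By (6) and the choice of $\gamma$, every nonzero label $a$ with $\phi_a>0$ at a point satisfies $\langle a,(\xi,\zeta)\rangle>0$ at that point.

It follows that $\langle\Phi,(\xi,\zeta)\rangle\ge0$, and that opposite labels never have positive weight at the same point. By Lemma 4.2(i) and (ii),

$$\|\Phi\|\ge1/2\quad\text{unless a visible point has label }0. \tag{8}$$

Taking $\lambda=g_q$, we can write $(y,\xi,\zeta)=B(x-x^*)$. The matrix $B$ is block lower triangular, and forward substitution gives

$$\|B\|=O(m),\qquad\|B^{-1}\|=O(m^2),\qquad\|x^*\|=O(m^{3/2}).$$

The mapping $F$ satisfies (3) with this $B$. By Lemmas 4.1(i) and 4.2(i), it has a deterministic Lipschitz bound $L\le m^{O(1)}\mathcal L^2/\sqrt\varepsilon$. So for large $m$, the mapping $F(m^2x)/(m^2L)$ belongs to $\mathcal F(m,m,m^4)$. If $C$ is large enough, then $\varepsilon m^2L<1/3$. It is therefore enough to show that the method is unlikely to find a point with $\|F\|<1/3$.

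*The run.* Let $F_0$ be obtained from $F$ by replacing $\Gamma$ with $\Gamma_0$. The run on $F_0$ does not depend on $\sigma$. For the trivial gate, $F=F_0$. For the other gate, $N\le m^4$, and $\Gamma$ matters only where $|g_q|<q^{q/4}$. By Lemma 4.1(iii), $F$ differs from $F_0$ at some point of this run with probability at most $2Ne^{-\sqrt q/64}$. This is below $0.01$ for large $m$.

A player in Lemma 4.3 can simulate the run on $F_0$. The player draws the clocks and requests the labels of newly visible points, giving up if more than $N$ labels are needed. Labels are needed only when $|g_q|>D$, so all requests have $|\lambda|\ge D/2$.

By Lemma 4.2(iii), the player gives up with probability at most $0.01$. By Lemma 4.3, the player receives the label $0$ with probability at most $0.02$. Outside all the exceptional events, (8) shows that every evaluation point satisfies

$$\|F\|=\|F_0\|\ge\max\{1-\kappa,\kappa/2\}\ge1/3.$$

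Thus, with probability at least $0.95$, the rescaled mapping belongs to the class and the method fails on it. Hence the method does not solve the class. ∎

**Remark 4.2** Revealing one hidden coordinate at a time, as in rule (c), is a standard device in oracle complexity [19, 20]. Here it forces the valley points to be well spread, so that the method must learn a constant fraction of $W$.

Combining the three theorems gives the following result.

**Corollary 4.1** Let $m\to\infty$, with $m\le n\le m^{O(m)}$, $m^4\le\chi\le m^{O(1)}$ and $\varepsilon\le m^{-C}$, where $C$ is a sufficiently large absolute constant. The randomized evaluation complexity of $\mathcal F(m,n,\chi)$ is

$$\Theta\big(m^3\log m+m^2\log(1/\varepsilon)\big).$$

If also $\log(1/\varepsilon)\le m^{O(1)}$, then radius $m^{O(m)}$ is sufficient, and radius $m^{\Omega(m)}$ is necessary, for solving the class with $m^{O(1)}$ evaluations. The method of Theorem 3.1 attains both orders simultaneously.

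## 5 Application to the LASSO problem

The LASSO problem is to minimize $f(x)+\rho\|x\|_1$, where $f(x)=\frac12\|Ax-b\|^2$ and $\rho>0$. In [1, 5] its optimality conditions are written as $H^\tau(x)=0$, where

$$H_i^\tau(x)=\max\{\tau(\nabla_if(x)-\rho),\ \min\{x_i,\tau(\nabla_if(x)+\rho)\}\}.$$

The parameter used in [1] is $\tau^*=1/\max_i(A^\top A)_{ii}$. The inequality in the next proposition is familiar from projection and contraction methods [21, 22].

**Proposition 5.1** For every $\tau>0$, the mapping $H^\tau$ satisfies (2) with $B=I+\tau A^\top A$ and is $\|B\|$-Lipschitz. It need not be monotone at $\tau=\tau^*$.

**Proof** We have $H^\tau(x)=x-\mathcal S(x-\tau\nabla f(x))$, where $\mathcal S$ is soft thresholding at level $\tau\rho$. Put $Q=\tau A^\top A$, $d=x-y$ and $h=H^\tau(x)-H^\tau(y)$. Firm nonexpansiveness of $\mathcal S$ gives $\langle h-Qd,d-h\rangle\ge0$. Hence

$$\langle h,(I+Q)d\rangle\ge\|h\|^2+\langle Qd,d\rangle\ge\|h\|^2,$$

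which proves the first assertion.

For the second, take $A=(1,\dots,1)\in\mathbb R^{1\times6}$, $b=1$ and $\rho=1/2$. Then $\tau^*=1$. Near $e_1$,

$$H^{\tau^*}(x)=\Big(\sum_{i=1}^6x_i-\tfrac12,\ x_2,\dots,x_6\Big).$$

The Jacobian $J$ of this affine mapping satisfies $d^\top Jd=-1$ for $d=(2,-1,-1,-1,-1,-1)^\top$. ∎

Consequently, given bounds on $\tau\|A\|^2$ and on the norm of a solution, Theorem 3.1 and Remark 3.1 apply to $H^\tau$ for every $\tau>0$. Theorem 3.1 continues to apply after the equations have been mixed by an unknown invertible matrix whose norm and inverse norm have known bounds. This illustrates the hypothesis. We make no claim of practical advantage over solvers that use $A$ directly.

## 6 Conclusion

Lipschitz systems that satisfy the Minty inequality for an unknown pairing of full row rank can be solved from function values in randomized polynomial time, also when they are under-determined. In the parameter range of Corollary 4.1, we have determined the evaluation complexity up to a constant factor. We have also shown that polynomially many evaluations require a search radius of $m^{\Omega(m)}$, which our method attains up to the constant in the exponent.

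Our lower bounds use (3) only. They do not determine the complexity of the Lipschitz subclass satisfying (2). The upper bound requires $F$ to be defined on all of $\mathbb R^n$, and it does not enforce a convex constraint on the returned point.
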